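# Anchored Factor Adjustment: Learning and Clustering Mixtures of Factor Models from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixtures of $K$ Gaussian factor models in $d$ dimensions. Each cluster has its own mean, its own $r$ factors, and its own diagonal or block diagonal idiosyncratic covariance. Existing efficient methods either need a sample size superlinear in $d$, or restrict the strength and position of the factors and the size of the noise. We prove that no such restriction is needed. For fixed $K$, $r$, block size and accuracy, $O(d)$ samples suffice to learn every such mixture in total variation. The running time is polynomial in $d$ with an absolute exponent, and a dimension-free amount of contamination is tolerated. For distinct clusters with non-vanishing weights, the fitted model attains the Bayes mislabeling exponent once $n/d\to\infty$. We also show that the blocks must be known: with unknown blocks of size two, statistical query algorithms need the equivalent of nearly $d^2$ samples.

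## 1 Introduction

### 1.1 Overview

Strong dependence among features makes high-dimensional clustering difficult. For spherical clusters, spectral methods attain the optimal mislabeling rate from a sample of size proportional to the dimension $d$ (Löffler et al. 2021). For two Gaussians with an arbitrary common covariance, the efficient method of Davis et al. (2021) needs about $d^2$ samples, and they conjecture that this is unavoidable. For $K$ clusters, statistical query algorithms have complexity $d^{\Omega(K)}$ (Diakonikolas et al. 2017).

Tang, Jana and Fan (2024) showed that a factor structure can avoid this barrier. Their Factor Adjusted Spectral Clustering (FASC) removes the leading principal components and clusters the remainder. It has exponentially small error when $n\gtrsim d\log^3 n$. The analysis requires that the clusters share their loadings, that the factors dominate the cluster means, and that the two be nearly perpendicular. The exponent has an unspecified constant and depends on the largest noise variance. They leave the optimization of these assumptions open.

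We ask whether the factor structure alone removes the barrier, and prove that it does. The result covers every mixture of factor analyzers (Ghahramani and Hinton 1996).

A toy example shows what the general case involves. Let $y$ be a random sign, let $f,e_1,\dots,e_d$ be independent standard normals, and set
$$x_1=f+\sigma e_1,\qquad x_j=y\,a\,c_jf+e_j\quad(j\ge2),\qquad c_j=\pm(d-1)^{-1/2}.$$
The Bayes rule is $\operatorname{sign}(x_1\sum_jc_jx_j)$. Its error tends to $\pi^{-1}\arctan(1/a)$ as $\sigma\to0$, which is small for large $a$. Yet removing the leading principal component $c$ leaves data that are independent of $y$. The first coordinate is indispensable, but it is uncorrelated with all the others, and within a cluster its correlation with each of them is only $O(a/\sqrt d)$.

Our method, Anchored Factor Adjustment (AFA), keeps the factor directions and searches for such coordinates. It has three main properties.

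- It needs no condition on the means, the loadings or the noise variances.
- Its sample size is linear in $d$, with no logarithmic factor. The exponent that grows with $K$ applies to $r$ and no longer to $d$.
- It attains the error exponent of the Bayes rule, including information carried only by covariances.

The polynomial factors in the bounds have large degree, and we make no claim of practical efficiency.

Section 2 gives the model, Section 3 the method and Section 4 the results. Section 5 sketches the proof. Complete proofs are in Appendices A–C.

### 1.2 Related works

Sharp mislabeling rates for anisotropic mixtures were obtained by Chen and Zhang (2021) in fixed or slowly growing dimension. Huang and Gu (2025) treat high dimensions for well-conditioned covariances, using the covariance projected onto the span of the means. A recent preprint (arXiv:2612.07692) proves consistency of projected spectral clustering in a mixture with common factors. For a single heteroskedastic factor model, guarantees for subspace recovery typically assume incoherent loadings (Zhang et al. 2022).

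General Gaussian mixtures can be learned with sample size and time polynomial in $d$, with an exponent that grows with $K$ (Moitra and Valiant 2010; Bakshi et al. 2022). Feldman et al. (2006) treat axis-aligned mixtures. The sample-optimal methods of Ashtiani et al. (2020) are not efficient. Efficient methods with linear or near-linear sample size are known for spherical and location mixtures (Acharya et al. 2014; Doss et al. 2023; He and Cheng 2026), with much better dependence on the accuracy than ours. We know of no published result of this kind for general mixtures of factor analyzers.

We use several earlier ideas.

- Piecing together low-dimensional marginals is the approach of Moitra and Valiant (2010). We call the algorithm of Bakshi et al. (2022) on such marginals.
- Estimating idiosyncratic variances by residual variances is classical (Guttman 1956). Our anchor selection adapts the leverage argument of Cohen et al. (2015).
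- Our spectral filter is a variant of the one in Diakonikolas et al. (2021).
- Following a spectral projection by a net and a tournament is as in Acharya et al. (2014).

## 2 Problem setup

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\Pi_U$ for the orthogonal projection onto $U$. Total variation distance is $\mathrm{TV}$ and Hellinger distance is $\mathsf h$. For positive definite matrices, $S\approx_\eta S'$ means $\exp(-\eta)S'\preceq S\preceq\exp(\eta)S'$. The constants $c,C$ are absolute, and $C_K$ depends only on $K$. All may change from line to line.

Running times count operations on real numbers, with spectral decompositions at polynomial cost. We do not track numerical precision.

### 2.2 Mixture model with factor structure

The $d$ coordinates are divided into $p$ known groups of size at most $s$. From now on $x_j$ is the subvector on group $j$. For a set $J$ of groups, $x_J$ is the corresponding subvector and $\mathbb R^J$ the corresponding coordinate subspace. We write $\Pi_j$ for the projection onto group $j$.

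**Assumption 1.** The label satisfies $\mathbb P(y=k)=w_k$ for $k\in[K]$. Given $y=k$,
$$x=\mu_k+B_kf+e,\qquad f\sim N(0,I_r),\qquad e\sim N(0,\Psi_k),$$
with $f,e$ independent, $r\ge1$, and $\Psi_k=\operatorname{diag}(\Psi_{k1},\dots,\Psi_{kp})\succ0$ block diagonal along the groups.

Write $P_k=N(\mu_k,B_kB_k^\top+\Psi_k)$ and $P=\sum_kw_kP_k$.

**Remark 1.** The case $s=1$ is the classical mixture of factor analyzers. Larger $s$ allows arbitrary residual correlation within groups, such as industry sectors. The matrices $B_k$ may be rank deficient or zero.

**Mislabeling rate.** For estimated labels $\hat y_1,\dots,\hat y_n$, let
$$\mathcal M=\min_{\pi\in S_K}n^{-1}|\{i:\hat y_i\ne\pi(y_i)\}|.$$
The benchmark is the error of the Bayes rule with all parameters known, $R_*=\min_g\mathbb P(g(x)\neq y)$.

## 3 Method: Anchored Factor Adjustment (AFA)

Low-dimensional marginals can be learned cheaply by a general-purpose algorithm. AFA uses them to prepare the data for two spectral steps, which are the only steps that need order $d$ samples. To *guess* a quantity means to try all its values on separate branches. Appendix A specifies all thresholds.

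**Algorithm 1 (AFA).** The input is the data, the groups, $K$, $r$, an accuracy $\epsilon$ and a failure probability $\beta$. Steps 2–5 are run for each cluster $k$ of non-negligible weight.

1. *Anchors.* For each cluster, select a small set of anchor groups. Estimate each noise block by the covariance of that group given the anchors.
2. *Gate.* Using a small set of groups, reject observations from clusters whose noise blocks differ from those of cluster $k$. Standardize the other groups.
3. *First spectral step.* Apply a robust principal component filter to the accepted observations, obtaining a subspace $V$.
4. *Repair.* Enlarge $V$ to a subspace $U$ by adding the groups that fail a residual test.
5. *Second spectral step.* Apply the filter to quadratic features of $u=\Pi_{U^\perp}x$. Guess the covariance of $u$ in the resulting space, and learn the marginal on $U$ directly.
6. *Selection.* Guess the weights, and choose among all resulting mixtures by a tournament.

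**Algorithm 2 (clustering).** Split the sample in half and run Algorithm 1 on each half. Match the components of the two fits by Hellinger distance. Label each half with the Bayes rule of the model fitted to the other half.

## 4 Theory

### 4.1 Main results

**Theorem 1.** Let $\epsilon,\beta\in(0,1/2]$ and $L=2Krs/\epsilon$. Let $P$ satisfy Assumption 1, and let the data be i.i.d. from any law $F$ with $\mathrm{TV}(F,P)\le L^{-C_K}$. If
$$n\ \ge\ \big(d\,L^{C}+L^{C_K}\big)\log(1/\beta),$$
then with probability at least $1-\beta$, Algorithm 1 returns a mixture $\hat P$ of at most $K$ Gaussians with $\mathrm{TV}(\hat P,P)\le\epsilon$. Its running time is at most $(d\log(2/\beta))^CL^{C_K}$.

The theorem requires neither separation nor a lower bound on the weights. The fitted Gaussians need not themselves have exactly $r$ factors.

**Theorem 2.** Let the data follow Assumption 1, with $w_k\ge\alpha$ and $\mathrm{TV}(P_k,P_l)\ge\alpha$ for all $k\ne l$. Let $\epsilon\in(0,1/2]$ and
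$$n\ge n_0:=d\,\big(rs/(\alpha\epsilon)\big)^{C_K}.$$
For Algorithm 2, tuned as in Appendix C, there is an event $\mathcal E$ of probability at least $1-2\exp(-n/n_0)$ such that
$$\mathbb E[\mathcal M\,\mathbf 1_{\mathcal E}]\le(1+\epsilon)\,R_*^{1-\epsilon}.$$

This bound is uniform in the signal strength. Suppose $K,r,s,\alpha$ are fixed and $n/d\to\infty$. Letting $\epsilon\to0$ slowly gives vanishing excess error when $R_*$ is constant, and the Bayes exponent when $R_*\to0$.

### 4.2 Implications for models with common factors

Suppose $B_k=B$ and $\Psi_k=\Psi$ for all $k$, and define
$$\mathsf{SNR}=\min_{k\ne l}(\mu_k-\mu_l)^\top(BB^\top+\Psi)^{-1}(\mu_k-\mu_l).$$

**Corollary 3.** Let $K,r,s$ be fixed, let the weights be bounded below, and let $\mathsf{SNR}\to\infty$ and $n/d\to\infty$. Then Algorithm 2 runs in polynomial time and satisfies the following.

(a) $\mathcal M\le\exp\{-(1-o(1))\mathsf{SNR}/8\}$ with probability tending to one.

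(b) If $\mathsf{SNR}\ge(8+c)\log n$ for a fixed $c>0$, then $\mathbb P(\mathcal M=0)\to1$.

(c) If $\mathsf{SNR}=O(\log n)$ and $n/(d\log n)\to\infty$, the bound in (a) also holds for $\mathbb E\mathcal M$.

**Remark 2.** The guarantee for FASC is $\exp(-c\,\overline{\mathsf{SNR}})$, where $\overline{\mathsf{SNR}}=\min_{k\neq l}\|\mu_k-\mu_l\|^2/\sigma^2$ and $\Psi\preceq\sigma^2I$. Its perpendicularity condition implies $\mathsf{SNR}\gtrsim\overline{\mathsf{SNR}}$. Under heteroskedasticity the ratio can be arbitrarily large. FASC does allow sub-Gaussian noise without block structure, which we do not cover.

### 4.3 Limits of the result

A term of order $d$ is necessary in Theorem 1 already for $N(\mu,I_d)$.

Every nondegenerate Gaussian mixture on $\mathbb R^r$, padded with independent noise, satisfies Assumption 1. The bound of Diakonikolas et al. (2017) therefore gives statistical query complexity $r^{\Omega(K)}$ when $r\ge K^C$. This is evidence that the second term is also needed. Their hard instances have covariance $I-bb^\top$, so the same bound shows that the factor term must enter with a positive sign.

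Knowledge of the groups also matters. A statistical query returns the expectation of a $[-1,1]$-valued function up to a tolerance $t$, which corresponds to about $t^{-2}$ samples.

**Proposition 4.** Fix $c\in(0,1/2)$ and let $d$ be even and large. Consider Assumption 1 with $K=s=2$, $\mu_k=0$ and $B_k=0$, but with unknown groups. Any statistical query algorithm that learns these mixtures to total variation $1/4$ needs either a query of tolerance $O(d^{-1+c})$ or $2^{\Omega(d^c)}$ queries.

## 5 Proof sketch of Theorem 1

**First phase (standardizing the noise).** Conditioning on a few well-chosen groups nearly removes the factors from all but $r$ of the other groups. Low-dimensional marginals then reveal the noise blocks, apart from a small unknown set $H$. Two clusters either have nearly equal noise blocks almost everywhere, or can be separated on a few groups. After the gate, the noise is therefore nearly isotropic outside $H$.

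**Second phase (recovering diffuse structure).** Means and factors can only add to the second moment, so they cannot cancel across clusters. The first spectral step thus captures all of them. The repair step finds the members of $H$ that matter, such as $x_1$ in the toy example. What remains is a covariance error that is small in each block but possibly large in total. In a space of at most $ds$ quadratic features, these errors form $K$ mean vectors with nearly isotropic noise. The second spectral step locates them.

## 6 Conclusion

In Gaussian mixtures, a factor structure with known noise blocks suffices for efficient learning and clustering from linearly many samples. Our proof does not give the optimal powers of $r$ and $1/\epsilon$ in the leading term. Non-Gaussian factors and overlapping groups also remain open.

# Supplementary material

## A Proof details of Theorem 1

Let $A$ be a large absolute constant and put
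$$\xi=L^{-A},\quad\omega=\xi^A,\quad\theta=\omega^A,\quad\delta=\theta^A,\quad\eta=\delta^A,\quad\tau=\eta^A.$$
Since $L\ge4Krs\ge4$, all comparisons between these quantities below hold once $A$ is large enough. We take $C_K$ in the theorem large enough that $\mathrm{TV}(F,P)$ is below the power of $\tau$ required in Section B.1.

Call component $l$ *heavy* if $w_l\ge\eta$, and a *target* if $w_l\ge L^{-4}$. The algorithm guesses both sets.

Each step that reads data uses a fresh batch, reserved in advance and shared by all branches. We analyze the branch on which every guess is correct. A correct guess depends only on the true parameters and on the past, so later batches are independent of it. Branches that exceed the stated size or time bounds, or produce an invalid covariance, are abandoned. Steps on a zero-dimensional space are skipped.

"With high probability" means with conditional probability at least $1-\xi$. We use this $O(K)$ times.

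The proof rests on three lemmas, proved in Appendix B. A *query* is a linear map $\Lambda$ on $\mathbb R^d$, regarded as a map onto its range. We write $\Lambda P_l$ for the law of $\Lambda x$ under $P_l$.

**Lemma 5 (labelled marginals).** Consider at most $N$ queries of rank at most $m$, posed adaptively in at most $m$ rounds. With high probability, for every query $\Lambda$ and heavy $l$, one can return a Gaussian within Hellinger distance $9\tau$ of $\Lambda P_l$. This uses guesses with at most $C_K$ outcomes in total, $(m/\tau)^{C_K}\log(2N)$ samples, and $(Nd)^C(m/\tau)^{C_K}$ time.

By Fact 1 in Appendix B, an answer gives the second moment matrix of $(1,\Lambda x)$ up to $\approx_{C\tau}$. Schur complements are monotone and homogeneous, so conditional covariances are obtained to the same accuracy.

**Lemma 6 (anchors).** For each heavy $l$, with high probability one can find a set $J_l$ of groups and matrices $\hat\Psi_{lj}\succ0$, $j\notin J_l$, such that
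$$\hat\Psi_{lj}\approx_\eta\Psi_{lj}\qquad\text{for all }j\notin J_l\cup H_l.$$
Here $H_l$ is an unknown set of at most $r$ groups. The size of $J_l$, the rank of the queries and the number of rounds are at most $L^C\log(2d)$.

**Lemma 7 (spectral filter).** Fix an absolute constant $C_0$ and let $\kappa>0$ be sufficiently small. Let $z\sim\nu$ on $\mathbb R^D$ and let $q\ge1$. Suppose that on some subspace $\mathcal N$ of codimension at most $q$, every unit vector $v$ satisfies
$$\mathbb E\langle v,z\rangle^2\le1+\kappa,\qquad\mathbb E\langle v,z\rangle^8\le C_0.$$
From $\lceil D\kappa^{-9}\rceil$ samples of any law within total variation $\kappa^5$ of $\nu$, one can compute in polynomial time a subspace $V$ with $\dim V<2q$. With probability at least $1-\kappa$, every unit $v\perp V$ satisfies the following.

(a) $\mathbb E\min\{\langle v,z\rangle^2,1/\kappa\}\le1+7\kappa$.

(b) Suppose $\langle v,z\rangle=\lambda+e$, where given $\lambda$ the variable $e$ has mean zero, variance in $[1-\kappa,2]$ and fourth moment at most $C_0$. Then $\mathbb E\min\{\lambda^2,1\}\le C\kappa$.

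### A.1 Anchors and the gate

Apply Lemma 6 to every heavy component. Put $J^0=\bigcup_lJ_l$ and $H=\bigcup_lH_l$, so that $|H|\le Kr$.

For heavy $k,l$, call a group $j\notin J^0$ *discrepant* if $\hat\Psi_{kj}\approx_{3\eta}\hat\Psi_{lj}$ fails. Let $N_1=\lceil\eta^{-4}\rceil$. Start from $J=J^0$ and treat each pair as follows.

- If there are fewer than $N_1$ discrepant groups, add them all to $J$ and call $k,l$ *compatible*. Each component is compatible with itself.
- Otherwise, add $N_1$ of them to $J$.

We claim that the laws of $x_J$ under two incompatible components are at total variation distance at least $1-\eta$.

After possibly exchanging $k$ and $l$, at least $(N_1-2r)/2$ groups $j\in J$ have a vector $a_j$ with $a_j^\top\Psi_{kj}a_j=1$ and $a_j^\top\Psi_{lj}a_j\ge\exp(\eta)$. Project the vector $(a_j^\top x_j)_j$ orthogonally to its mean and loadings under $P_k$. The projection has dimension $t\ge N_1/3$, and under $P_k$ its squared norm is $\chi^2_t$.

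Under $P_l$ the projection is Gaussian with covariance at least $\exp(\eta)I_t$. By Anderson's inequality, its squared norm stochastically dominates $\exp(\eta)\chi_t^2$. By Chebyshev's inequality, thresholding at $(1+\eta/2)t$ has total error at most $C/(t\eta^2)\le\eta$. This proves the claim.

Query $x_J$, and let $\hat p_l$ be the returned densities. Fix a target $k$ from here through Section A.4. Its gate is
$$\mathcal G=\{x:\hat p_k(x_J)>\hat p_l(x_J)\text{ for every heavy }l\text{ incompatible with }k\}.$$
For each such $l$ we have $\int\min(\hat p_k,\hat p_l)\le\eta+C\tau$. Hence
$$P_k(\mathcal G^c)\le2K\eta,\qquad P_l(\mathcal G)\le2\eta.\tag{1}$$

Replace $x_j$ by $\hat\Psi_{kj}^{-1/2}x_j$ for $j\notin J$. This known invertible map preserves the model, and we keep the same notation. Let $\mathcal C$ be the set of heavy components compatible with $k$. Then
$$\|\Psi_{lj}-I\|\le5\eta\qquad(l\in\mathcal C,\ j\notin J\cup H).\tag{2}$$

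Put $m_l=w_lP_l(\mathcal G)$, so that $m_k\ge L^{-4}/2$. Guess the set
$$\mathcal R=\{l\in\mathcal C:m_l\ge\omega\},$$
which contains $k$.

### A.2 The first spectral step

Let $\nu$ be the model conditioned on $\{x\in\mathcal G,\ y\in\mathcal C\}$. The components that are not heavy have total weight at most $K\eta$. Together with (1), this shows that accepted observations have a law within total variation $CL^5\eta\le\delta^5$ of the law of $x$ under $\nu$.

The gate depends only on $(y,f,e_J)$. So under $\nu$, given $(y,f)$, the noise $e_{J^c}$ keeps its original Gaussian law.

Apply Lemma 7 to $z=x_{J^c}$ with $\kappa=\delta$. Take $\mathcal N$ to be the vectors in $\mathbb R^{J^c}$ that vanish on $H$ and are orthogonal to every $\mu_l$ and every column of every $B_l$. Its codimension is at most $q=3Krs$, and (2) gives the moment conditions. We obtain $V\subset\mathbb R^{J^c}$ with $\dim V\le3L/2$. Part (b) of the lemma applies, with $\lambda=v^\top(\mu_y+B_yf)$, to every unit $v\perp V$ that vanishes on $J\cup H$.

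To remove the truncation and the gate, note that a real Gaussian $Z$ with $\mathbb EZ^2=\sigma^2>0$ satisfies $\mathbb P(|Z|\le t\sigma)\le Ct$, whatever its mean. For an event $E$ of probability at least $\omega$ and any $R>0$, it follows that
$$\mathbb E[\min(Z^2,R)\mathbf 1_E]\ge\tfrac12\mathbb P(E)\min(c\omega^2\sigma^2,R).$$
Use this under $P_l$ with $E=\mathcal G$. For $l\in\mathcal R$ and unit $v$, the two parts of Lemma 7 give
$$\mathbb E_l(v^\top x)^2\le C\omega^{-3}\qquad\text{if }v\perp V+\mathbb R^J,\tag{3}$$
$$(v^\top\mu_l)^2+\|B_l^\top v\|^2\le C\delta\omega^{-3}\qquad\text{if }v\perp V+\mathbb R^{J\cup H}.\tag{4}$$

### A.3 The repair step

For a set of groups $T\supseteq J$, put $U=V+\mathbb R^T$, $\Pi=\Pi_{U^\perp}$ and $u=\Pi x$. For $l\in\mathcal R$, define
$$\bar u_l=\mathbb E_l[u\mid\Pi_Ux],\qquad\Delta^{(1)}_l=\mathbb E_luu^\top-\Pi,\qquad\Delta_l^{(2)}=\mathbb E_l\bar u_l\bar u_l^\top.$$
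We will find $T$ such that all these matrices have norm at most $\theta$. Below, $\Delta$ denotes any one of them.

**The errors are confined to the directions of $H$.** Write $U^\perp=Y\oplus Y'$, where $Y=\Pi\mathbb R^H$ and $Y'=(U+\mathbb R^H)^\perp$. We claim that for every $T\supseteq J$,
$$\|\Delta\|\le\omega^{-4},\qquad\|\Delta\Pi_{Y'}\|\le\delta^{1/3}.\tag{5}$$
The first bound follows from (3).

For the second, let $O=(T\cup H)^c$ and $V_O=\Pi_{\mathbb R^O}V$. Work under $P_l$, and let $\mathcal F$ be generated by $(f,e_{T\cup H},\Pi_{V_O}e)$. Then $\Pi_{U+\mathbb R^H}x$ is $\mathcal F$-measurable. A unit $v\in Y'$ lies in $\mathbb R^O$ and is orthogonal to $V_O$. By (2),
$$\|\mathbb E_l[v^\top e\mid\mathcal F]\|_{L^2}=\sup_{a\in V_O,\ a^\top\Psi_la\le1}|v^\top(\Psi_l-I)a|\le6\eta.$$
With (4), this gives $\|\mathbb E_l[v^\top x\mid\mathcal F]\|_{L^2}\le C(\delta\omega^{-3})^{1/2}$.

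By Cauchy–Schwarz and (3), we get $|v'^\top\Delta v|\le C\omega^{-3}\sqrt\delta$ in two cases: for $\Delta=\Delta_l^{(2)}$ and any unit $v'\in U^\perp$, and for $\Delta=\Delta_l^{(1)}$ and any unit $v'\in Y$. For unit $v'\in Y'$, (2) and (4) give $|v'^\top\Delta_l^{(1)}v|\le5\eta+C\delta\omega^{-3}$. This proves (5).

**The test.** Start with $T=J$. In each round, query $(\Pi_Ux,x_i,x_j)$ for all $i,j\notin T$. Such a query determines $\Pi_iu$ and $\Pi_ju$. Also,
$$\Delta_l^{(2)}=\mathbb E_luu^\top-\operatorname{Cov}_l(u\mid\Pi_Ux).$$
By (3), we therefore obtain every block $\Pi_i\Delta\Pi_j$ with error at most $C\tau\omega^{-3}\le\theta/(8Kr)$. Flag a group $j\notin T$ if either of the following holds:

(i) $\|\Pi_U\Pi_j\|^2>1/(2Kr)$;

(ii) some estimated block $\Pi_i\Delta\Pi_j$ has norm greater than $\theta/(4Kr)$.

Add the flagged groups to $T$ and begin the next round.

Few groups are flagged. Since $\sum_{j\notin T}\|\Pi_U\Pi_j\|^2\le\dim V$, at most $L^2$ satisfy (i). If $j$ satisfies (ii), then (5) gives
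$$\theta/(8Kr)\le\|\Delta\Pi_j\|\le\delta^{1/3}+\omega^{-4}\|\Pi_Y\Pi_j\|.$$
Since $\sum_j\|\Pi_Y\Pi_j\|^2\le\dim Y\le Krs$, at most $\theta^{-3}$ groups satisfy (ii).

Among the first $Kr+1$ rounds, there is one in which no member of $H\setminus T$ is flagged. Guess that round, and keep the set $T$ with which it began. For $a\in\mathbb R^{H\setminus T}$, the failure of (i) gives $\|\Pi a\|^2\ge\|a\|^2/2$. The failure of (ii) gives
$$|a^\top\Delta a|\le\frac{3\theta}{8Kr}\Big(\sum_j\|a_j\|\Big)^2\le\frac{3\theta}4\|\Pi a\|^2.$$
As $\Delta=\Pi\Delta\Pi$, this says $\|\Pi_Y\Delta\Pi_Y\|\le3\theta/4$. With (5), we conclude that $\|\Delta\|\le\theta$.

**From spectral norm to total variation.** Let $\Psi_l'$ be $\Psi_l$ with the blocks in $T\cup H$ replaced by identities, and put $\Gamma_l=\Pi\Psi_l'\Pi$. By (2),
$$\|\Gamma_l-\Pi\|\le5\eta.\tag{6}$$

The vector $\bar u_l$ lies in the span of $\Pi\mu_l$, the columns of $\Pi B_l$, and $\Pi\Psi_lU$. Since $\Psi_l$ preserves $\mathbb R^T$, the last space equals $\Pi\Psi_lV$. Thus $\operatorname{rank}\Delta_l^{(2)}\le1+r+\dim V\le2L$, and $\mathbb E_l\|\bar u_l\|^2\le2L\theta$. Moreover,
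$$\operatorname{Cov}_l(u\mid\Pi_Ux)-\Gamma_l=\Pi(\mu_l\mu_l^\top+B_lB_l^\top+\Psi_l-\Psi_l')\Pi-\Delta_l^{(2)}.$$
Because $\Pi$ annihilates $\mathbb R^T$, this matrix has rank at most $1+r+Krs+2L\le3L$. It also equals $\Delta_l^{(1)}-\Delta_l^{(2)}+\Pi-\Gamma_l$, so its norm is at most $3\theta$.

The expected Kullback–Leibler divergence from the conditional law of $u$ given $\Pi_Ux$ to $N(0,\Gamma_l)$ is therefore at most $CL\theta$. Pinsker's inequality gives
$$\mathrm{TV}\big(P_l,\ (\Pi_UP_l)\otimes N(0,\Gamma_l)\big)\le C\sqrt{L\theta}\le\omega\qquad(l\in\mathcal R).\tag{7}$$

### A.4 The second spectral step

Equip
$$\mathcal L=\{\Pi S\Pi:S\text{ symmetric and block diagonal}\}$$
with the Frobenius inner product. It has dimension at most $ds$ and contains $\Pi$ and every $\Gamma_l$. Define
$$\phi=\Pi_{\mathcal L}(uu^\top-\Pi)/\sqrt2,\qquad\vartheta_l=(\Gamma_l-\Pi)/\sqrt2.$$

Consider the ideal law in which $y\in\mathcal R$ has probabilities proportional to $m_l$, and $u\mid y\sim N(0,\Gamma_y)$. The gate is a function of $\Pi_Ux$. By (1), (7) and the definition of $\mathcal R$, the law of $u$ for an accepted observation is within total variation $CL^5\omega\le\xi^5$ of the ideal one.

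Under the ideal law, let $Z\in\mathcal L$ have $\|Z\|_F=1$. Given $y=l$, the variable $\langle Z,\phi\rangle$ has mean $\langle Z,\vartheta_l\rangle$. By (6), its variance is
$$\operatorname{tr}(Z\Gamma_lZ\Gamma_l)\in[(1-5\eta)^2,(1+5\eta)^2].$$
Its centered eighth moment is bounded by an absolute constant, by Gaussian hypercontractivity.

Apply Lemma 7 to $\phi$ with $\kappa=\xi$, $q=K$ and $\mathcal N=\{\vartheta_l:l\in\mathcal R\}^\perp$. We obtain $W\subset\mathcal L$ with $\dim W<2K$. Since $\mathbb P(y=k)\ge L^{-4}/2$, part (b) gives
$$\|\vartheta_k-\Pi_W\vartheta_k\|_F\le CL^2\sqrt\xi.$$

Draw $\lceil1/\xi\rceil$ more accepted observations. By Markov's inequality, each has probability at least $L^{-4}/5$ of satisfying $\|\Pi_W(\phi-\vartheta_k)\|_F^2\le8K$. With high probability one of them does. Guess it, and guess the point $\hat\vartheta$ nearest to $\Pi_W\vartheta_k$ in a $\xi$-net of the ball of radius $\sqrt{8K}$ around $\Pi_W\phi$ in $W$. These guesses have at most $\xi^{-CK}$ outcomes.

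Query $\Pi_U$, and let $\hat Q$ be the answer for component $k$. Put
$$\hat P_k=\hat Q\otimes N(0,\Pi+\sqrt2\,\hat\vartheta).$$
By (6), (7) and Fact 1,
$$\mathrm{TV}(\hat P_k,P_k)\le\omega+C\tau+CL^2\sqrt\xi\le L^{-4}.$$
Finally, undo the standardization of Section A.1.

### A.5 Selection and cost

Carry out the construction for every target. Guess a probability vector $\hat w$ supported on the targets, from a grid of mesh $1/\lceil L^4\rceil$, with $\|\hat w-w\|_1\le3KL^{-4}$. With probability at least $1/2$, the correct branch gives a mixture within total variation $L^{-3}\le\epsilon/32$ of $P$. There are at most $L^{C_K}$ branches.

Repeat the whole construction $O(\log(1/\beta))$ times on fresh data, and apply the tournament of Fact 4 to all candidates. With probability at least $1-\beta$, the winner satisfies
$$\mathrm{TV}(\hat P,P)\le9\epsilon/32+\epsilon/2+10\,\mathrm{TV}(F,P)\le\epsilon.$$

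It remains to count samples and time in one repetition. The gate accepts with probability at least $L^{-4}/3$. So with high probability, $dL^C$ observations supply all the spectral steps.

The queries have rank at most $L^C\log(2d)$. They come in at most that many rounds, with at most $d^2$ queries per round. By Lemma 5 they need
$$(L\log(2d))^{C_K}\le L^{2C_K}+(\log(2d))^{2C_K}\le d+L^{C_K'}$$
samples. The same inequality bounds the total time by $d^CL^{C_K}$. The tournament also fits within the stated bounds. ∎

## B Technical results

We use four published results.

**Fact 1** (Devroye et al. 2018; Arbas et al. 2023). For nondegenerate Gaussians $N(\mu,\Sigma)$ and $N(\mu',\Sigma')$, the total variation distance is within absolute constant factors of
$$\min\{1,\ \|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}.$$
The same holds for the Hellinger distance, by its closed form.

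**Fact 2** (Bakshi et al. 2022, Theorem 1.6 of the arXiv version, combined with Fact 1). Let $\zeta\in(0,1/2]$. Suppose a law on $\mathbb R^m$ is within total variation $\zeta^{C_K}$ of a Gaussian mixture $\sum_{l\le K}w_lQ_l$. With $(m/\zeta)^{C_K}$ samples and time, one can output a Gaussian mixture $\sum_{i\le K'}\hat w_i\hat Q_i$ with $K'\le K$. With probability at least $0.9$, there is a partition $R_0,\dots,R_{K'}$ of $[K]$ such that $w(R_0)\le\zeta$ and, for $i\ge1$,
$$|w(R_i)-\hat w_i|\le\zeta,\qquad\mathsf h(Q_l,\hat Q_i)\le\zeta\quad(l\in R_i).$$

**Fact 3** (Tikhomirov 2018, Corollary 2). Let $X_1,\dots,X_n$ be i.i.d., centered and isotropic in $\mathbb R^D$, with $n\ge2D$. Suppose $\mathbb E\langle v,X_1\rangle^8\le b$ for all unit $v$. With probability at least $1-1/D$,
$$\Big\|\frac1n\sum_iX_iX_i^\top-I\Big\|\le C\Big(\frac1n\max_i\|X_i\|^2+b^{1/4}\sqrt{D/n}\Big).$$

**Fact 4** (the Scheffé tournament; Devroye and Lugosi 2001, Chapter 6). Consider $N$ candidate densities that can be evaluated and sampled. From $C\epsilon^{-2}\log(2N/\beta)$ samples of $F$, one can select in polynomial time a candidate whose total variation distance to $F$ is at most nine times the smallest such distance, plus $\epsilon/2$. This succeeds with probability at least $1-\beta$.

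### B.1 Proof of Lemma 5

**Unlabelled lists.** Call a list of Gaussians *$t$-accurate* for $\Lambda$ if each entry is within Hellinger distance $t$ of some $\Lambda P_l$, and each $\Lambda P_l$ with $l$ heavy is within $t$ of some entry.

Apply Fact 2 to $\Lambda x$ with $\zeta=\tau/7$, and discard entries with $\hat w_i\le\zeta$. Since $\eta>2\zeta$, the result is $\zeta$-accurate with probability at least $0.9$.

Repeat this $O(\log(NK/\xi))$ times. Keep the entries that are within $2\zeta$ of an entry in more than half of the lists. Then take a maximal subset with pairwise distances greater than $6\zeta$.

Suppose that more than half of the lists are $\zeta$-accurate. Then every kept entry is within $3\zeta$ of a component, and every heavy component is within $\zeta$ of a kept entry. The final list is thus $\tau$-accurate and has at most $K$ entries. By a union bound, all queries in a round can use the same data.

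**Labels.** Maintain a linear map $\Theta$, initially zero, and reference Gaussians $Q_l$ with $\mathsf h(Q_l,\Theta P_l)\le\tau$ for heavy $l$. For a query $\Lambda$, compute a $\tau$-accurate list for $(\Theta,\Lambda)$. Call an entry an *$l$-candidate* if its $\Theta$-marginal is within $2\tau$ of $Q_l$. An entry within $\tau$ of $(\Theta,\Lambda)P_l$ exists and is an $l$-candidate.

If all $l$-candidates are within $8\tau$ of each other, return the $\Lambda$-marginal of any one. Its error is at most $9\tau$.

Otherwise two $l$-candidates are more than $8\tau$ apart. They approximate components $a,b$ for which
$$\mathsf h(\Theta P_a,\Theta P_b)\le6\tau<\mathsf h\big((\Theta,\Lambda)P_a,(\Theta,\Lambda)P_b\big).$$
Replace $\Theta$ by $(\Theta,\Lambda)$, guess the new references from this list, and restart the round with fresh data.

Enlarging $\Theta$ cannot decrease any of these distances. So there are at most $\binom K2$ replacements, each with at most $K^K$ outcomes, and $\Theta$ has rank at most $K^2m$. The stated bounds follow. ∎

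### B.2 Proof of Lemma 6

Drop the index $l$, and let $B_j$ be the rows of $B$ in group $j$. Put
$$b_j=\Psi_j^{-1/2}B_j,\qquad M_J=I_r+\sum_{j\in J}b_j^\top b_j,$$
so that $\operatorname{Cov}(f\mid x_J)=M_J^{-1}$. For $j\notin J$, define
$$S_j=\operatorname{Cov}(x_j\mid x_J)=\Psi_j+B_jM_J^{-1}B_j^\top,\qquad G_j=S_j^{-1/2}B_jM_J^{-1/2},\qquad c_j=\|G_j\|^2.$$
Then $(1-c_j)S_j\preceq\Psi_j\preceq S_j$. With $h_j=\|b_jM_J^{-1}b_j^\top\|$, the Woodbury identity gives
$$c_j=\frac{h_j}{1+h_j}=\|b_jM_{J\cup\{j\}}^{-1}b_j^\top\|.$$
In particular, $c_j$ does not increase as $J$ grows.

For $i\ne j$, the largest canonical correlation of $x_i$ and $x_j$ given $x_J$ is
$$\rho_{ij}=\|G_iG_j^\top\|\le\sqrt{c_ic_j}.$$
Let $\gamma=\eta/(20r^2)$. A query of $(x_J,x_i,x_j)$ gives an estimate with $|\hat\rho_{ij}-\rho_{ij}|\le C\tau\le\gamma/2$. We need two observations.

(I) *If $r+1$ groups have $c_j>rt$, then two of them have $\rho_{ij}>t$.* Choose unit vectors $a_j$ with $\|G_j^\top a_j\|^2=c_j$. The $r+1$ vectors $G_j^\top a_j$ lie in $\mathbb R^r$. Their Gram matrix is singular, so it is not strictly diagonally dominant.

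(II) *Move $N_0$ uniformly random groups from a set $\mathcal A$, disjoint from $J$, into $J$. A uniformly random remaining $j\in\mathcal A$ then has $\mathbb Ec_j\le r/(N_0+1)$.* This follows by exchangeability, because every set $T$ disjoint from $J$ satisfies $\sum_{j\in T}\operatorname{tr}(b_jM_{J\cup T}^{-1}b_j^\top)\le r$.

Start with $J=\emptyset$, $\mathcal A=[p]$ and $N_0=\lceil8r/\gamma^2\rceil$. In each round, move $N_0$ random groups from $\mathcal A$ to $J$, or all of them if fewer remain. Then retain in $\mathcal A$ only the groups $j$ with $\hat\rho_{ij}>\gamma$ for some other $i\in\mathcal A$.

A retained group has $c_j>\gamma^2/4$. By (II) and Markov's inequality, each round at least halves the expected size of $\mathcal A$. So with high probability $\mathcal A$ is empty after $t_0=\lceil\log_2(d/\xi)\rceil$ rounds.

Groups discarded in the same round have pairwise $\rho_{ij}\le2\gamma$. By (I), at most $r$ of them have $c_j>2r\gamma$. By monotonicity, at most $rt_0$ groups outside $J$ have $c_j>2r\gamma$ at the end.

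Next, while some pair outside $J$ has $\hat\rho_{ij}>3r\gamma$, move that pair into $J$. Each such pair contains a group with $c_j>2r\gamma$, so there are at most $rt_0$ moves. Afterwards every $\rho_{ij}\le4r\gamma$. By (I), at most $r$ groups have $c_j>4r^2\gamma=\eta/5$.

Let these groups form $H_l$, and let $\hat\Psi_j$ be the estimate of $S_j$. Outside $J\cup H_l$ we have $\hat\Psi_j\approx_\eta\Psi_j$. ∎

### B.3 Proof of Lemma 7

Let $n=\lceil D\kappa^{-9}\rceil$. Couple the observations $z_i$ with i.i.d. draws $z_i^*\sim\nu$. Call $i$ *good* if $z_i=z_i^*$ and $\|\Pi_{\mathcal N}z_i^*\|^2\le2D\kappa^{-5}$. The expected number of bad indices is at most $2\kappa^5n$.

**A bound for the good points.** We first show that, with probability at least $1-2\kappa^2$,
$$\frac1n\sum_{i\text{ good}}\langle v,z_i\rangle^2\le1+2\kappa\qquad\text{for all unit }v\in\mathcal N.\tag{8}$$

Let $Y_i$ be $\Pi_{\mathcal N}z_i^*$ times an independent random sign, set to zero if it violates the norm bound. Pad it with zeros to dimension $D'=\max(D,\lceil\kappa^{-2}\rceil)$. Put
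$$Y_i'=\big((1+\kappa)I-\operatorname{Cov}Y_1\big)^{1/2}\varsigma_i,$$
where the $\varsigma_i$ are independent Rademacher vectors.

The vectors $(Y_i+Y_i')/\sqrt{1+\kappa}$ are isotropic, have bounded eighth moments, and have squared norm at most $CD\kappa^{-5}$. By Fact 3, the empirical second moment of $Y_i+Y_i'$ has norm at most $1+2\kappa$, except with probability $\kappa^2$. Given the $Y_i$, symmetry of the $Y_i'$ shows that this norm is at least the corresponding norm for the $Y_i$ with probability at least $1/2$. This proves (8).

**The filter.** Let $\hat\Sigma=n^{-1}\sum z_iz_i^\top$, where the sum is over the indices not yet deleted. While $\hat\Sigma$ has at least $2q$ eigenvalues above $1+4\kappa$, let $W$ be the span of its top $2q$ eigenvectors. Delete one index, choosing $i$ with probability
$$\|\hat\Sigma^{-1/2}\Pi_Wz_i\|^2/(2qn),$$
where the inverse is taken on $W$. These probabilities sum to one. At termination, let $V$ be the span of the eigenvectors with eigenvalue above $1+4\kappa$.

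Let $\hat\Sigma_g$ be the contribution of the good indices to $\hat\Sigma$. On $W$, the matrix $\hat\Sigma^{-1/2}\Pi_W\hat\Sigma_g\Pi_W\hat\Sigma^{-1/2}$ is at most $I$. By (8), its quadratic form is at most $(1+2\kappa)/(1+4\kappa)\le1-\kappa$ on unit vectors of $\hat\Sigma^{1/2}(W\cap\mathcal N)$. That space has dimension at least $q$, so the trace is at most $2q-q\kappa$.

Each deletion therefore removes a bad index with probability at least $\kappa/2$. The expected number of deletions, counted on the event (8), is at most $4\kappa^4n$. Except with additional probability $4\kappa^2$, there are at most $\kappa^2n$ deletions.

**Part (a).** For unit $v\perp V$, we now have
$$\frac1n\sum_{i=1}^n\min\{\langle v,z_i\rangle^2,1/\kappa\}\le1+5\kappa.$$
The sets $\{z:\langle v,z\rangle^2>t\}$ form a class of VC dimension $O(D)$. Their empirical and true probabilities differ uniformly by at most $\kappa^2$, except with probability $\kappa^2$. Integrating over $t\in[0,1/\kappa]$ and passing to $\nu$ proves (a). The total failure probability is at most $7\kappa^2\le\kappa$.

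**Part (b).** Condition on $\lambda$. If $|\lambda|\le4$, the inequality $\min(t^2,1/\kappa)\ge t^2-\kappa t^4$ gives
$$\mathbb E\big[\min\{(\lambda+e)^2,1/\kappa\}\mid\lambda\big]\ge1+\lambda^2-C\kappa.$$
If $|\lambda|>4$, then $|e|\le2$ with probability at least $1/2$, so this expectation is at least $2$. In both cases it is at least $1+\min(\lambda^2,1)-C\kappa$. Now apply (a). ∎

## C Proofs of Theorem 2, Corollary 3 and Proposition 4

### C.1 Proof of Theorem 2

Let $\zeta=c\alpha\epsilon$. Run Algorithm 1 on each half with accuracy $\zeta^{C_K}$, as in Fact 2, and with $\beta=\exp(-n/n_0)$. Theorem 1 applies once the exponent in $n_0$ is large enough. Let $\mathcal E$ be the event that both fits succeed.

**Matching the components.** Fix a successful fit $\hat P$. Samples from $P$ are a valid input to Fact 2 both for the mixture $P$ and for the mixture $\hat P$. So some output satisfies its conclusion for both. We use only the existence of this output.

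For $P$, the assumptions on $\alpha$ force $R_0$ to be empty and the other parts to be $K$ singletons. For $\hat P$, each of those $K$ parts has weight at least $\alpha-2\zeta>0$, so each is a singleton too. After relabelling,
$$|\hat w_k-w_k|\le2\zeta,\qquad\mathsf h(\hat P_k,P_k)\le2\zeta.\tag{9}$$
In particular, on $\mathcal E$ the two fits are matched correctly.

**Comparing the risks.** Let $\mathbb Q$ and $\hat{\mathbb Q}$ be the true and fitted joint laws of $(x,y)$, and let $t=2/\epsilon$. When $t|v|\le1/2$, the $t$-th moment under $N(0,1)$ of the likelihood ratio of $N(a,1+v)$ is
$$(1+v)^{-(t-1)/2}\,\big(1-(t-1)v\big)^{-1/2}\exp\Big\{\frac{t(t-1)a^2}{2(1-(t-1)v)}\Big\}\le\exp\{Ct^2(a^2+v^2)\}.$$
Diagonalize each pair $P_k,\hat P_k$ simultaneously, and use (9) and Fact 1. This gives
$$\|d\mathbb Q/d\hat{\mathbb Q}\|_{L^t(\hat{\mathbb Q})}\le(1+C\zeta/\alpha)\exp(Ct\zeta^2)\le b:=1+\epsilon/3,$$
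and the same bound with the two laws exchanged.

Let $g^*$ and $\hat g$ be the Bayes rules of $\mathbb Q$ and $\hat{\mathbb Q}$. Hölder's inequality, used twice, and the optimality of $\hat g$ under $\hat{\mathbb Q}$ give
$$\mathbb Q(\hat g\ne y)\le b\,\hat{\mathbb Q}(\hat g\neq y)^{1-1/t}\le b\,\hat{\mathbb Q}(g^*\ne y)^{1-1/t}\le b^2R_*^{(1-1/t)^2}\le(1+\epsilon)R_*^{1-\epsilon}.$$
Each half is independent of the rule that labels it. Averaging over the observations proves the theorem. ∎

### C.2 Proof of Corollary 3

The rule that picks the nearest mean in Mahalanobis distance gives $R_*\le K\exp(-\mathsf{SNR}/8)$. For large $n$, Theorem 2 applies with a fixed $\alpha$. Let $\epsilon\to0$ slowly enough that $n/n_0\to\infty$ and the running time remains polynomial.

Part (a) follows from Markov's inequality on $\mathcal E$. Part (b) follows from
$$\mathbb P(\mathcal M>0)\le n\,\mathbb E[\mathcal M\mathbf 1_{\mathcal E}]+\mathbb P(\mathcal E^c).$$
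For (c), choose $\epsilon$ so that also $n/(n_0\log n)\to\infty$. Then $\mathbb P(\mathcal E^c)$ is smaller than any fixed power of $1/n$. ∎

### C.3 Proof of Proposition 4

Let $\rho=20/\sqrt d$ and $t=\lceil d^c\rceil$. For the adjacency matrix $M$ of a perfect matching on $[d]$, put
$$P_M=\tfrac12N(0,I+\rho M)+\tfrac12N(0,I-\rho M).$$
For two matchings $M,M'$, let $c_\ell$ count the alternating cycles of length $2\ell$ in their union, with common edges counted in $c_1$.

For independent uniform matchings and $\ell\in\{1,2\}$, counting sets of $t$ disjoint cycles gives
$$\mathbb P(c_\ell\ge t)\le\frac1{t!}\prod_{i=0}^{\ell t-1}\frac{d/2-i}{d-1-2i}\le\frac1{t!}.$$
By a union bound, there is a family of $2^t$ matchings in which every distinct pair has $c_1,c_2<t$.

Let $p_0$ be the standard normal density and $p_M$ the density of $P_M$. A Gaussian integral gives
$$\int\frac{p_Mp_{M'}}{p_0}=\frac12\sum_\pm\det(I\mp\rho^2MM')^{-1/2}=\frac12\sum_\pm\prod_\ell\big(1-(\pm\rho^2)^\ell\big)^{-c_\ell}.$$
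For distinct members of the family, the logarithm of the product is $\pm c_1\rho^2+O(t/d^2)$. The integral is then $1+O(t^2/d^2)$. For $M=M'$ it is $O(1)$.

The statistic $x^\top Mx/\sqrt{2d}$ has variance at most $2$ under every component. Its mean is $\pm20/\sqrt2$ under the components of $P_M$, and $o(1)$ under those of any other member. By Chebyshev's inequality, distinct members are at total variation distance at least $0.9$. Learning to accuracy $1/4$ therefore identifies $M$.

We now use Corollary 3.12 of Feldman et al. (2017). Suppose $N$ laws satisfy $|\int p_ip_j/p_0-1|\le\gamma$ for $i\ne j$ and $\int p_i^2/p_0-1\le b$. Then identifying the true law takes $\Omega(N\gamma/b)$ queries of tolerance $\sqrt{2\gamma}$. Taking $N=2^t$, $\gamma=Ct^2/d^2$ and $b=O(1)$ proves the proposition. ∎
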